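# Multi-Subspace Discovery without Independence: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the trace norm plus $\ell_1$ model that Luo, Nie, Ding and Huang proposed for recovering the number, the dimensions and the members of independent affine subspaces. We remove the independence assumption. For Gaussian data on subspaces of growing dimension $d$, with at least $d^{2+\gamma}$ points in each, we find a sharp threshold for the $\ell_1$ weight. In a range above it, the minimizer is unique and block diagonal, and each block is connected and has rank exactly one more than the dimension of its subspace. Below it, no minimizer is block diagonal. For isotropic data the guarantee covers every normalized affinity bounded away from one. We also show that the original guarantee needs an upper bound on the weight, and we give the asymptotically best such bound.

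## 1 Introduction

Sparse and low rank representation models express each data point through the data set and read the clusters from the coefficients [1,2,3]. Luo et al. [1] combine the two penalties. Their main result, Proposition 1, states that for independent affine subspaces and any positive $\ell_1$ weight, all minimizers are block diagonal with connected blocks.

Independence is restrictive, since it forbids any shared direction. Later analyses of convex models allow dependence [4,5], but they require weakly correlated subspaces and show only that different groups are not linked. To discover the subspaces, one also needs each block to be connected and to have the correct rank. These requirements compete: the $\ell_1$ term that separates the groups can also split a group and raise its rank.

In this paper we (1) correct the guarantee for independent subspaces and add exact recovery of the rank, (2) prove that the same model meets all the requirements for dependent subspaces, even when they share 99% of their directions, and (3) prove a matching converse, which determines the smallest admissible weight with its exact constant. Items (2) and (3) form our main result, Theorem 2.

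## 2 Problem Description and the Independent Case

### 2.1 The Discovery Problem

Let $X=[X_1,\dots,X_K]$, where $X_k$ holds $n_k$ points spanning an affine subspace of dimension $d_k$. Put $r_k=d_k+1$ and $N=\sum_k n_k$, and let $\tilde X$ be $X$ with a row of ones appended. The model of [1] is
$$\min_Z\ \|Z\|_*+\delta\|Z\|_1\qquad\text{s.t.}\quad \tilde XZ=\tilde X, \tag{1}$$
where $\delta>0$ and $\|Z\|_1=\sum_{ij}|Z_{ij}|$.

We say that (1) **discovers the subspaces** if its minimizer is unique and equals $\mathrm{diag}(Z_1,\dots,Z_K)$, the support graph of each $Z_k$ is connected, and
$$Z_k^2=Z_k,\qquad \operatorname{rank}Z_k=\operatorname{tr}Z_k=d_k+1 .$$
The components of $Z$ then give $K$ and the membership, and their traces give the dimensions.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. $\mathrm{Sgn}$ is the subdifferential of the absolute value. By the usual optimality conditions, a feasible $Z$ is optimal exactly when it has a *certificate*
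$$\tilde X^T\Lambda=G+\delta H,\qquad H_{ij}\in\mathrm{Sgn}\,Z_{ij},\qquad G=G_0+G_1. \tag{2}$$
Here $G_0$ is the polar factor of $Z$, and $Z^TG_1=0$, $G_1Z^T=0$, $\|G_1\|\le1$. Since $\langle G+\delta H,\cdot\rangle$ is constant on the feasible set, every minimizer $Z'$ then satisfies
$$\langle G,Z'\rangle=\|Z'\|_*,\qquad \langle H,Z'\rangle=\|Z'\|_1. \tag{3}$$

### 2.2 Independent Subspaces

The subspaces are *independent* if $\operatorname{rank}\tilde X=\sum_k r_k$. A group is in *general position* if $n_k>r_k$ and any $r_k$ columns of $\tilde X_k$ are linearly independent.

**Lemma 1.** *If group $k$ is in general position, $\tilde X_kZ_k=\tilde X_k$ and $\operatorname{rank}Z_k=r_k$, then $Z_k$ is idempotent and connected, and $\tilde X_k$ is injective on the range of $Z_k$.*

*Proof.* We have $\ker Z_k\subseteq\ker\tilde X_k$, with equal dimensions. Hence $\tilde X_k(Z_k-I)=0$ gives $Z_k(Z_k-I)=0$, and injectivity follows. If $Z_k$ split into blocks of sizes $m$ and $n_k-m$, its rank would be at least $\min(m,r_k)+\min(n_k-m,r_k)>r_k$. ∎

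**Theorem 1.** *For independent subspaces with groups in general position, (1) discovers the subspaces whenever $\delta<1/\max_k n_k$. On the other hand, for every even $n\ge4$ there is a group of $n$ points in general position whose only minimizer is $Z=I$ for all $\delta>1/(n-2)$.*

*Proof.* By independence, deleting the off-diagonal blocks preserves feasibility. It does not increase the trace norm, and it decreases the $\ell_1$ norm unless these blocks vanish. So we may take $K=1$.

If a minimizer had rank above $r$, its range would contain a unit vector $u\in\ker\tilde X$. Then (2) gives $1=|G^Tu|=\delta|H^Tu|\le\delta n<1$, a contradiction. Thus Lemma 1 applies to every minimizer.

Let $Z,Z'$ be minimizers and $G_0$ the polar factor of their midpoint. Both norms in (1) are affine on the segment between them, so $\langle G_0,Z\rangle=\|Z\|_*$, and likewise for $Z'$. Both ranges therefore lie in the range of the midpoint, on which $\tilde X$ is injective. Hence $Z=Z'$.

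For the second claim, take $\sigma\in\{\pm1\}^n$ with sum zero, and let $\tilde X$ have row space $\sigma^\perp$, which contains the all-ones vector. Define $H$ by
$$\frac{1+\delta}{n-1}(nI-\sigma\sigma^T)=I+\delta H .$$
Then $H_{ii}=1$ and $|H_{ij}|=(1+\delta)/(\delta(n-1))<1$ for $i\ne j$. This is a certificate for $I$. By (3) every minimizer is diagonal, and so equals $I$. ∎

Thus the connectivity claim in Proposition 1 of [1] does not hold for all $\delta>0$. It fails for the corners of a square when $\delta>1/2$.

## 3 Multi-Subspace Discovery with Dependence

### 3.1 The Threshold

Let all points be drawn independently, those of group $k$ as $m_k+A_kg$, where $g\sim\mathcal N(0,I_{d_k})$ and $A_k$ has full column rank. In homogeneous coordinates,
$$\tilde x=U_k\xi,\qquad U_k=\begin{pmatrix}A_k&m_k\\0&1\end{pmatrix},\qquad \xi=\begin{pmatrix}g\\1\end{pmatrix}.$$
Define the *overlap* and the *normalized weight* of group $k$ by
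$$\kappa_k=\min_{L:\,LU_k=I}\ \max_{l\ne k}\frac{\|LU_l\|_F}{\sqrt{r_k}},\qquad \Gamma_k=\frac{c\,\delta n_k}{\sqrt{r_k}},\qquad c=\sqrt{2/\pi}.$$
The overlaps are affine invariants, and they all vanish exactly when the subspaces are independent.

We consider a sequence of instances with $r_0=\min_k r_k\to\infty$. A quantity is **slow** if it is at most $r_0^{o(1)}$, uniformly in all indices. Constants and powers of $\log r_0$ are examples. We assume the following.

- **(A1)** $n_k\ge r_k^{2+\gamma}$ for a fixed $\gamma>0$, and $K$, $\log N$, $r_k/r_l$, $n_k/n_l$ and $\Gamma_k$ are slow.
- **(A2)** Each $U_k$ has a left inverse $L_k^0$ such that $\beta=\max_{k,l}\|L_k^0U_l\|$ is slow.

Assumption (A2) holds for all independent arrangements. It also holds, whatever the angles, when $\|A_k\|$, $\|A_k^+\|$ and $|m_k|$ are slow.

**Theorem 2.** *Assume (A1) and (A2), and let $\varepsilon\in(0,1)$ with $1/\varepsilon$ slow. With probability tending to one:*

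*(a) if $\kappa_k\le\dfrac{\Gamma_k}{1+\Gamma_k}-\varepsilon$ for all $k$, then (1) discovers the subspaces;*

*(b) if $\kappa_k\ge\dfrac{\Gamma_k}{1+\Gamma_k}+\varepsilon$ for some $k$, then no minimizer of (1) is block diagonal with respect to the groups.*

When all $\kappa_k<1$, the boundary between the two cases is
$$\delta_c=\max_k\ \frac{\sqrt{\pi r_k/2}}{n_k}\cdot\frac{\kappa_k}{1-\kappa_k}. \tag{4}$$

### 3.2 Relation to Previous Work

Block diagonality under independence is known for many penalties, and the first step of Theorem 1 is the standard argument [6,7]. The trace norm alone gives a block diagonal solution only under independence [8].

For the $\ell_1$ norm with zero diagonal, Soltanolkotabi and Candès [4] exclude false links when $n$ points are uniform on each unit sphere and the normalized affinity is at most a constant times $\sqrt{\log(n/d)}/\log N$. This bound tends to zero. The closest work is by Wang, Xu and Leng [5], who study the objective of (1) with zero diagonal on linear subspaces. They exclude false links under incoherence conditions, and their connectivity result concerns the pure trace norm.

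Sparse representations can be disconnected [9], which can be repaired by post-processing [10]. In the affine case, connected minimizers exist under conditions involving interior points [11]. To our knowledge, no earlier result gives connectivity, exact rank or a sharp threshold for the combined penalty on dependent subspaces.

Spectral and nonconvex methods can also tolerate constant affinity [12,13]. Our result concerns the minimizer of (1) itself, with no post-processing and no knowledge of $K$. It needs more points than [4], where $n$ may be proportional to $d$.

Certificates for sums of these two norms are familiar from robust PCA [14]. Lemma 3 below uses the Hermite expansion of kernel matrices, as in [15], and the sampling argument of Schapire et al. [16].

## 4 Construction and Analysis

### 4.1 Outline of the Proof

The trace norm couples all columns, so (1) cannot be analysed one point at a time. We first construct a rank $r_k$ minimizer for one group and locate its dual variable. We then split each off-diagonal block of $\tilde X^T\Lambda$ into a smoothed sign matrix, absorbed by $H$, and a remainder of small operator norm, absorbed by $G_1$. This splitting avoids a logarithmic loss. For the converse, we turn any certificate into a good left inverse of $U_k$.

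**Conventions.** $C$ denotes absolute constants. The letter $\eta$ denotes a *negligible* bound, meaning one that is eventually at most $r_0^{-b}$ for some fixed $b>0$. Both may change from line to line. A fixed positive power of $\eta$, or $\eta$ times a slow quantity, is again negligible. Each probabilistic estimate below can be given failure probability $O(N^{-20})$, and we use fewer than $N^{10}$ of them, so we assume that they all hold.

Within one group we drop the index $k$ and write $\operatorname{avg}$ for the sample average. Put
$$\Xi=[\xi_1,\dots,\xi_n],\quad \Sigma=\Xi\Xi^T/n,\quad Y=[y_1,\dots,y_n]=\Sigma^{-1/2}\Xi,\quad P=Y^TY/n .$$
Thus $YY^T=nI$, and $P$ projects onto the row space of $\Xi$. We split vectors as $b=(b',b^\circ)$, where $b^\circ$ is the last coordinate. Gaussian integration gives
$$\bar z(b):=\mathbb E\,\xi\operatorname{sgn}\langle b,\xi\rangle=c\Big(e^{-s^2/2}\frac{b'}{|b'|},\ \int_0^s e^{-t^2/2}dt\Big),\qquad s=\frac{b^\circ}{|b'|}. \tag{5}$$

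### 4.2 Three Useful Lemmas

We use standard Gaussian and Bernstein estimates [17], and the relative Vapnik–Chervonenkis inequality [18, Theorem 5.1]. The latter concerns a class of sets with shatter coefficient $\mathcal S$ and the empirical measure $\mathbb P_n$. It states that, with probability at least $1-2p$, every set $E$ in the class satisfies
$$|\mathbb P_nE-\mathbb PE|\le2\sqrt{\max(\mathbb P_nE,\mathbb PE)\,\frac{\log\mathcal S(2n)+\log(4/p)}{n}} .$$
For a fixed Boolean combination of $q$ variable halfspaces, $\mathcal S(2n)\le(2n+1)^{q(r+1)}$. With $\zeta=r\log N/n$ we obtain
$$\mathbb P_nE\le2\,\mathbb PE+Cq\zeta,\qquad |\mathbb P_nE-\mathbb PE|\le C\big(\sqrt{q\zeta\,\mathbb PE}+q\zeta\big). \tag{6}$$
By (A1), $r\zeta$ is negligible.

**Lemma 2.** *Each group is in general position and has the following properties.*

1. *$\|\Sigma-I\|\le\eta/\sqrt r$ and $|\langle\xi_i,\xi_j\rangle-r\mathbf 1_{i=j}|\le\eta r$.*
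2. *For all unit $v$ and $t\ge0$, at most a fraction $Ct+\eta$ of the points have $|\langle v,\xi_i\rangle|\le t$.*
3. *For every set $\mathcal I$ of at most $pn$ indices, $\|\sum_{i\in\mathcal I}\xi_i\xi_i^T\|\le(C\sqrt p+\eta)n$.*
4. *For all $b\ne0$ and $h_j\in\mathrm{Sgn}\langle b,\xi_j\rangle$, $|\operatorname{avg}h_j\xi_j-\bar z(b)|\le\eta/\sqrt r$.*

*Moreover $|y_i-\xi_i|\le\eta$, and items 2–4 hold for the $y_i$, the last one provided $|b^\circ|\le|b|/2$.*

*Proof.* General position holds almost surely. Item 1 follows from Gaussian concentration and $\|\Sigma-I\|\le C\sqrt{(r+\log N)/n}$. Item 2 follows from (6), since $\mathbb P(|\langle v,\xi\rangle|\le t)\le Ct$.

By (6), $\mathbb P_n(|\langle v,\xi\rangle|>t)\le Ce^{-t^2/4}+C\zeta$ for all unit $v$. Integrating the minimum of this bound and $p$ against $2t\,dt$ on $[0,2\sqrt r]$ gives item 3.

In item 4, fewer than $r$ inner products vanish, and they contribute $O(r^{3/2}/n)$. For unit $v$, write $\langle v,\xi\rangle\operatorname{sgn}\langle b,\xi\rangle$ as the integral over $t>0$ of a signed sum of the indicators of $\{\pm\langle v,\xi\rangle>t,\ \pm\langle b,\xi\rangle>0\}$. By (6), its sample mean differs from its expectation by at most $C(\sqrt\zeta+\sqrt r\zeta+e^{-r})\le\eta/\sqrt r$.

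The statements about $y_i$ follow from item 1. Here we use that $\bar z$ is invariant under positive scaling and, by (5), is $C$-Lipschitz on unit vectors with $|b^\circ|\le3/4$. ∎

For $\tau\in[0,1]$, let $\psi_\tau(t)$ be the mean of $\operatorname{sgn}(t+\tau u)$ over uniform $u\in[-1,1]$, with $\operatorname{sgn}0=1$. Put
$$c_\tau=\mathbb E\,g\psi_\tau(g)\quad(g\sim\mathcal N(0,1)),\qquad \phi_\tau(t)=\psi_\tau(t)-c_\tau t .$$
Then $|\psi_\tau|\le1$ and $|c_\tau-c|\le\tau$. For $\tau>0$, $\phi_\tau$ is odd and $(2/\tau)$-Lipschitz. These functions act on matrices entrywise.

**Lemma 3.** *Let $V=[v_1,\dots,v_m]$, which may depend on the sample, satisfy*
$$|\langle v_i,v_j\rangle-\mathbf 1_{i=j}|\le\eta,\qquad |v_i^\circ|\le\eta,$$
*with $m/n$ and $r\|V\|^2/n$ slow. Then*
$$|\mathbb E_\xi\,\xi\phi_\tau(\langle v_i,\xi\rangle)|\le\eta,\qquad \|\phi_\tau(V^T\Xi)\|\le\eta n/\sqrt r .$$

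*Proof.* Expectations are over a fresh $\xi$. Fix a unit $u\in\mathbb R^m$ and let $f(\xi)=\sum_iu_i\phi_\tau(\langle v_i,\xi\rangle)$.

*Population bound.* Put $\sigma_i=|v_i'|$ and $s_i=v_i^\circ$. The function $\mathcal A(\sigma,s)=\mathbb E\phi_\tau(\sigma g+s)$ is odd in $s$ and has $\partial_s\mathcal A(1,0)=0$. Its derivatives up to order three are bounded near $(1,0)$, uniformly in $\tau$. The orthonormal Hermite coefficients of $g\mapsto\phi_\tau(\sigma_ig+s_i)$ are $a_{iq}=\sigma_i^q\,\partial_s^q\mathcal A(\sigma_i,s_i)/\sqrt{q!}$. Therefore
$$|a_{i0}|\le\eta|s_i|,\qquad |a_{i1}|+|a_{i2}|\le\eta,\qquad \sum_q a_{iq}^2\le C .$$
The vector in the first claim is $(a_{i1}v_i'/\sigma_i,\ a_{i0})$, so that claim follows.

Let $\Omega$ be the Gram matrix of the unit vectors $v_i'/\sigma_i$, so that $\|\Omega\|\le2\|V\|^2$. Then
$$\mathbb Ef^2=\Big(\sum_iu_ia_{i0}\Big)^2+\sum_{q\ge1}\sum_{i,j}u_ia_{iq}\,u_ja_{jq}\,\Omega_{ij}^q .$$
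By Schur's inequality, the norms of the entrywise powers $\Omega^{\circ q}$ are nonincreasing in $q$. Also
$$\|\Omega^{\circ3}\|\le\max_i\sum_j|\Omega_{ij}|^3\le1+\eta\|\Omega\|,\qquad \sum_i s_i^2\le\|V\|^2.$$
Hence $\mathbb Ef^2\le C+\eta\|V\|^2\le\eta n/r$.

*Sample bound.* Let $M=\max(m,r\|V\|^2)$ and $\bar f=f/\sqrt M$. Since $\sum|u_i|\le\sqrt M$, the function $\bar f$ is a linear function plus a mixture of signs of affine functions, with constants allowed. Also $|\bar f|\le3$ on the sample.

For $t\in[1/N,3]$, replace the mixture by the mean of $q=\lceil C\log N/t^2\rceil$ independent draws from it, and call the result $f_q$. By Hoeffding's inequality and averaging, some draw makes $\{|f_q-\bar f|>t/4\}$ have measure at most $1/N$ under both $\mathbb P$ and $\mathbb P_n$.

A mean of $q$ signs takes $q+1$ values, so $\{|f_q|>t/2\}$ is a fixed Boolean combination of $3q+2$ halfspaces. Thus (6) gives, uniformly in $u$ and $V$,
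$$\mathbb P_n(|\bar f|>t)\le2\,\mathbb P(|\bar f|>t/4)+C\zeta\log N/t^2 .$$
Integrating against $2t\,dt$ yields $\operatorname{avg}\bar f^2\le32\,\mathbb E\bar f^2+C\zeta\log^2N$. Hence $\sum_jf(\xi_j)^2\le\eta n^2/r$. ∎

**Lemma 4.** *Let $f:\mathbb R^r\to\mathbb R$ be odd, independent of the group, and $\ell$-Lipschitz with $\ell$ slow. Put $\mu_f=\mathbb E\,\xi f(\xi)$ and $\mathbf f=(f(\xi_j))_j$. Then*
$$\|\mathbf f\|_\infty\le C\ell\sqrt{\log N},\qquad |\operatorname{avg}\xi_jf(\xi_j)-\mu_f|\le\eta/\sqrt r,\qquad \|P\mathbf f\|_\infty\le C|\mu_f|\sqrt{\log N}+\eta .$$

*Proof.* The variable $f(g,0)$ has mean zero and is within $\ell$ of $f(\xi)$. By Gaussian concentration, $f(\xi)$ is sub-Gaussian with constant $C\ell$, which gives the first bound. Bernstein's inequality in each coordinate bounds the second quantity by a slow multiple of $\sqrt{r/n}$. Finally,
$$(P\mathbf f)_j=\langle\xi_j,\Sigma^{-1}\operatorname{avg}_i\xi_if(\xi_i)\rangle=\langle\xi_j,\mu_f\rangle+O(\eta),$$
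and the first bound applies to this linear function. ∎

### 4.3 Representation of One Subspace

For one group, the constraint in (1) is $\Xi Z=\Xi$.

**Lemma 5.** *There is $B=Y+W$ with $WY^T=0$ and $\|W\|\le\eta\sqrt n$ such that the feasible rank $r$ matrix $Z=B^TY/n$ has the following properties.*

*(i) It has a certificate $\Xi^T\Lambda=G+\delta H$ with $\|G_1\|\le\eta$. In particular, it is optimal.*

*(ii) In every certificate of $Z$, the columns of $\Lambda$ satisfy $|n\lambda_j-(1+\Gamma)\xi_j|\le\eta\sqrt r$.*

*Proof.* **Step 1: a restricted problem.** For $B=Y+W$ with $WY^T=0$, put $S=(BB^T/n)^{1/2}=(I+WW^T/n)^{1/2}$. The objective at $B^TY/n$ is
$$\operatorname{tr}S+\delta\sum_i\operatorname{avg}_j|\langle b_i,y_j\rangle| .$$
Minimize this convex function subject to $WY^T=0$ and $|w_i|\le\rho\sqrt r$ for all $i$, where $\rho$ is a small absolute constant. Since $W=0$ is strictly feasible, there are a matrix $R$, numbers $\mu_i\ge0$ and $H_{ij}\in\mathrm{Sgn}\langle b_i,y_j\rangle$ such that
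$$S^{-1}b_i+\delta nz_i+\mu_iw_i=Ry_i,\qquad z_i=\operatorname{avg}_jH_{ij}y_j . \tag{7}$$
Here $\mu_i=0$ unless $|w_i|=\rho\sqrt r$.

Recall that $\delta n=\Gamma\sqrt r/c$. By Lemma 2 and (5),
$$\delta nz_i=\Gamma(b_i+f_i),\qquad f_i=\Theta_ib_i+e_i,\qquad |e_i|\le\eta,\qquad \|\Theta_i\|\le\frac{C|w_i|}{\sqrt r}+\eta, \tag{8}$$
where $\Theta_i$ is diagonal with its first $r-1$ entries equal. Choose $\rho$ so that $\|\Theta_i\|\le1/4$. With $R'=R-S^{-1}-\Gamma I$, equation (7) becomes
$$S^{-1}w_i+(\Gamma+\mu_i)w_i+\Gamma f_i=R'y_i . \tag{9}$$

**Step 2: $W$ is small.** For a family of $n$ vectors write $[x]=\sup_{|u|=1}(\operatorname{avg}\langle u,x_i\rangle^2)^{1/2}$. Thus $[y]=1$ and $[w]=\|W\|/\sqrt n$. Treating the last coordinate separately gives $[\Theta x]\le2\max_i\|\Theta_i\|\,[x]\le[x]/2$.

Multiply (9) by $w_i^T$ and average. The right side vanishes, and $S^{-1}(S^2-I)$ is positive semidefinite. Hence $[w]\le[f]$. Since $[f]\le[\Theta y]+[w]/2+\eta$, we get
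$$[w]\le[f]\le2[\Theta y]+\eta . \tag{10}$$
In particular $[w]\le2$, so $\|S\|\le3$.

Let $z_i^0$ be a subgradient of $b\mapsto\operatorname{avg}_j|\langle b,y_j\rangle|$ at $y_i$. As in (8), $|\delta nz_i^0-\Gamma y_i|\le\eta\sqrt r$. Convexity gives $\langle z_i-z_i^0,w_i\rangle\ge0$. Taking the inner product of (7) with $w_i$, we obtain
$$|w_i|^2/3\le\langle R'y_i,w_i\rangle+\eta\sqrt r\,|w_i| . \tag{11}$$
The first term on the right averages to zero, so $\operatorname{avg}|w_i|^2\le\eta r$.

By Markov's inequality, all but a negligible fraction of the indices have $\mu_i=0$ and $\|\Theta_i\|\le\eta$. Lemma 2(3) controls the other indices and gives $[\Theta y]\le\eta$. By (10), $[w]$, $[f]$ and $\|S-I\|$ are negligible.

**Step 3: the added constraints are inactive.** Put $p_i=(1+\Gamma)/(1+\Gamma+\mu_i)\in(0,1]$ and $\tilde f_i=(I-S^{-1})w_i-\Gamma f_i$. Then $[\tilde f]\le\eta$, and (9) reads $(1+\Gamma)w_i=p_i(R'y_i+\tilde f_i)$. Multiplying by $y_i^T$ and averaging gives
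$$R'\operatorname{avg}p_iy_iy_i^T=-\operatorname{avg}p_i\tilde f_iy_i^T .$$
Since $p_i=1$ outside a negligible fraction, Lemma 2(3) gives $\operatorname{avg}p_iy_iy_i^T\succeq(1-\eta)I$. Hence $\|R'\|\le\eta$. Now (11) gives $|w_i|\le\eta\sqrt r$ for every $i$, so every $\mu_i$ is zero.

**Step 4: optimality among all ranks.** The polar factor of $Z$ is $G_0=B^TS^{-1}Y/n$. Equation (7) now gives $G_0+\delta HP=Y^TR^TY/n$. Set
$$G_1=-\delta(I-Z^T)H(I-P).$$
Then $Z^TG_1=0$ and $G_1Z^T=0$. The matrix
$$G_0+G_1+\delta H=G_0+\delta HP+\delta Z^TH(I-P)$$
has its columns in the range of $\Xi^T$, so it has the form $\Xi^T\Lambda$.

The vectors $v_i=\Sigma^{-1/2}b_i/\sqrt r$ are within $\eta$ of $\xi_i/\sqrt r$, and $\|V\|^2\le Cn/r$. So Lemma 3 applies. By general position, $H$ differs from $\operatorname{sgn}(V^T\Xi)$ in fewer than $r$ entries per row. As $\Xi(I-P)=0$,
$$\|H(I-P)\|\le\|\phi_0(V^T\Xi)\|+2\sqrt{nr}\le\eta n/\sqrt r .$$
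Thus $\|G_1\|\le\eta$, which proves (i).

**Step 5: the dual variable.** In any certificate, $BG_1=0$. Multiplying the certificate by $B$ gives
$$n\Sigma^{1/2}\lambda_j=Sy_j+\delta n\operatorname{avg}_iH_{ij}b_i . \tag{12}$$
Let $v=y_j/|y_j|$. We have $H_{ij}\in\mathrm{Sgn}(\langle y_i,v\rangle+\langle w_i,v\rangle)$ and $\operatorname{avg}_i\langle w_i,v\rangle^2\le\eta$. By Markov's inequality and Lemma 2(2), $H_{ij}=\operatorname{sgn}\langle y_i,v\rangle$ for all but a negligible fraction of the $i$. Cauchy–Schwarz, Lemma 2(4) and (5) then give
$$\operatorname{avg}_iH_{ij}b_i=\bar z(v)+O(\eta)=cv+O(\eta).$$
Substituting this in (12) proves (ii). ∎

### 4.4 Recovery of Multiple Subspaces

Let $Z=\mathrm{diag}(Z_1,\dots,Z_K)$. Here $Z_k$ and its dual variable $\Lambda_k$ come from Lemma 5(i) and depend on group $k$ only.

*Proof of Theorem 2(a).* **Step 1: left inverses.** Let $L^1$ attain $\kappa_k\le1$, and put $t=4\beta\sqrt K/\varepsilon$. Let $\Pi$ project onto the span of all left singular vectors of the matrices $L^1U_l$, $l\ne k$, with singular value above $t$. Its rank is at most $Kr_k/t^2$. Then $L_k=(I-\Pi)L^1+\Pi L_k^0$ is a left inverse of $U_k$, and for $l\ne k$,
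$$\|L_kU_l\|\le t+\beta,\qquad \|L_kU_l\|_F\le(\kappa_k+\varepsilon/4)\sqrt{r_k}.$$
Take $\Lambda=[L_1^T\Lambda_1,\dots,L_K^T\Lambda_K]$. The diagonal blocks of $\tilde X^T\Lambda$ are the certificates of Lemma 5(i).

**Step 2: one off-diagonal block.** Fix $l\ne k$. Let $n,r,\Gamma,\xi_j$ refer to group $k$, and let $\omega_i$ be the latent vectors of group $l$. Put $Q=L_kU_l$ and $F=\|Q\|_F$. The hypothesis gives $\Gamma/(1+\Gamma)\ge\varepsilon$ and
$$\alpha:=\frac{(1+\Gamma)F}{\Gamma\sqrt r}\le1-\frac{3\varepsilon}4 .$$
Block $(l,k)$ of $\tilde X^T\Lambda$ is the matrix $M$ with $M_{ij}=\langle Q\omega_i,\lambda_j\rangle$. The error vector in Lemma 5(ii) is independent of $\omega_i$, and $\|Q\|$ is slow. A Gaussian tail bound therefore gives
$$\frac{M_{ij}}\delta=\frac{c(1+\Gamma)}{\Gamma\sqrt r}\langle Q\omega_i,\xi_j\rangle+O(\eta). \tag{13}$$
We seek $M=G_{lk}+\delta H_{lk}$ with
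$$Z_l^TG_{lk}=0,\qquad G_{lk}Z_k^T=0,\qquad \|G_{lk}\|\le\eta,\qquad \max_{ij}|(H_{lk})_{ij}|<1. \tag{14}$$

Gaussian concentration gives $|\langle Q\omega_i,\xi_j\rangle|\le C(F\sqrt{\log N}+\|Q\|\log N)$. If $F\le\varepsilon\sqrt r/\log N$, then (13) is $o(1)$, and $G_{lk}=0$ works.

Otherwise put $D=Q/F$. Then $\|D\|_F=1$ and $\sqrt r\|D\|$ is slow. By Gaussian concentration, the vectors $v_i=D\omega_i$ satisfy the hypotheses of Lemma 3 for group $k$, and the vectors $D^T\xi_j$ satisfy them for group $l$. Let
$$T_{ij}=\langle v_i,\xi_j\rangle,\qquad \tau=\varepsilon/\log N,\qquad \Phi=\phi_\tau(T),$$
$$G_{lk}=-\delta\alpha(I-Z_l^T)\,\Phi\,(I-P_k).$$
The first two conditions in (14) are immediate, and Lemma 3 gives the third.

**Step 3: the entries of $H_{lk}$.** We show that all entries of $\Phi P_k$, $Z_l^T\Phi$ and $Z_l^T\Phi P_k$ are $O(\eta)$. Each time, we apply Lemma 4 to one group conditionally on the other.

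Row $i$ of $\Phi$ samples the function $\phi_\tau(\langle v_i,\cdot\rangle)$, which has $|\mu_f|\le\eta$ by Lemma 3. This bounds $\Phi P_k$. The same argument on columns bounds $P_l\Phi$.

For $u\in\mathbb R^{n_l}$, the function $f_u=\sum_iu_i\phi_\tau(\langle v_i,\cdot\rangle)$ is odd. Its Lipschitz constant is at most $2|u|\|V\|/\tau$, a slow multiple of $|u|\sqrt{n_l/r_l}$. Now $Z_l^T=P_l+Y_l^TW_l/n_l$. Row $i$ of $Y_l^TW_l\Phi/n_l$ samples $f_u$ with $u=W_l^Ty_i/n_l$, and $|u|\le\eta\sqrt{r_l/n_l}$. Its entries are $O(\eta)$ by the first bound of Lemma 4. This bounds $Z_l^T\Phi$.

Finally, row $i$ of $Z_l^T\Phi$ samples $f_u$ with $u$ the $i$th column of $Z_l$. Here $|u|\le C\sqrt{r_l/n_l}$, so the Lipschitz constant is slow. The sampled values are $O(\eta)$, so the second bound of Lemma 4 gives $|\mu_{f_u}|\le\eta$. The third bound then controls $Z_l^T\Phi P_k$.

Combining these estimates with (13),
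$$(H_{lk})_{ij}=c\alpha T_{ij}+\alpha\Phi_{ij}+O(\eta)=\alpha\psi_\tau(T_{ij})+\alpha(c-c_\tau)T_{ij}+O(\eta).$$
Since $|T_{ij}|\le C\sqrt{\log N}$, the absolute value is at most $\alpha+o(\varepsilon)<1$. This proves (14).

**Step 4: conclusion.** The blocks form a certificate (2) for $Z$ with $\|G_1\|\le K\eta<1$. Let $Z'$ be any minimizer. By (3) and (14), it is block diagonal. By (3) and $\|G_1\|<1$, its range lies in that of $Z$. Since $\tilde X_k(Z_k'-Z_k)=0$, Lemma 1 gives $Z_k'=Z_k$. The same lemma gives idempotence and connectivity. ∎

### 4.5 Failure below the Threshold

*Proof of Theorem 2(b).* Suppose some minimizer is block diagonal. Its blocks are feasible for the single-group problems, so the matrix $Z$ of §4.4 is also a minimizer. Take any certificate for $Z$. Let $n,r,\Gamma,y_j$ refer to group $k$, and let $\lambda_j$ be the columns of $\Lambda$ for that group.

Block $(k,k)$ is a certificate for $Z_k$, so Lemma 5(ii) gives
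$$|nU_k^T\lambda_j-(1+\Gamma)y_j|\le\eta\sqrt r . \tag{15}$$
For $l\ne k$, multiply block $(l,k)$ by $B_l$, which annihilates the corresponding block of $G$. This gives
$$U_l^T\lambda_j=\delta\big(\operatorname{avg}_iH_{ij}\omega_i+O(\eta)\big),$$
where the average is over the latent vectors of group $l$. For unit $v$ with $v^\circ=0$, Lemma 2(4) gives $\operatorname{avg}_i|\langle v,\omega_i\rangle|\le c+\eta$. Writing $U_l'$ for the first $d_l$ columns of $U_l$, we conclude that
$$|U_l'^T\lambda_j|\le\delta(c+\eta). \tag{16}$$

Put $L^1=(1+\Gamma)^{-1}\sum_jy_j\lambda_j^T$. For any vectors $x_j$ we have $\|\sum_jy_jx_j^T\|_F\le n\max_j|x_j|$. Thus (15) and (16) give
$$L^1U_k=I+E,\qquad \|E\|_F\le\eta\sqrt r,\qquad \|L^1U_l'\|_F\le\Big(\frac\Gamma{1+\Gamma}+\eta\Big)\sqrt r .$$
The matrix $L^2=L^1-EL_k^0$ is a left inverse of $U_k$. Let $\Pi$ project onto the span of the last columns of the matrices $L^2U_l$, $l\ne k$. Then $L=(I-\Pi)L^2+\Pi L_k^0$ is also a left inverse, and
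$$\|LU_l\|_F\le\|L^1U_l'\|_F+\beta\|E\|_F+\beta\sqrt K\le\Big(\frac\Gamma{1+\Gamma}+\eta\Big)\sqrt r .$$
So $\kappa_k\le\Gamma/(1+\Gamma)+\eta$. Since eventually $\eta<\varepsilon$, this contradicts the hypothesis. ∎

## 5 Applications

### 5.1 Affinity up to One

Suppose each $A_k$ has orthonormal columns. The normalized affinity $\|A_k^TA_l\|_F/\sqrt{d_k}$ lies in $[0,1]$. It equals one exactly when every direction of subspace $k$ is a direction of subspace $l$.

**Corollary 1.** *Assume (A1), with $A_k^TA_k=I$ and with $|m_k|$ and $1/\varepsilon$ slow. If all normalized affinities between different groups are at most $1-\varepsilon$, and all $\Gamma_k\ge4/\varepsilon$, then (1) discovers the subspaces with probability tending to one.*

*Proof.* Take
$$L_k^0=\begin{pmatrix}A_k^T&-A_k^Tm_k\\0&1\end{pmatrix},\qquad\text{so that}\qquad L_k^0U_l=\begin{pmatrix}A_k^TA_l&A_k^T(m_l-m_k)\\0&1\end{pmatrix}.$$
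Then (A2) holds and $\kappa_k\le1-\varepsilon+\eta$, while $\Gamma_k/(1+\Gamma_k)\ge1-\varepsilon/4$. Apply Theorem 2(a) with $\varepsilon/2$. ∎

### 5.2 A Toy Example

Take a fixed number $K\ge2$ of $d$-dimensional subspaces through the origin, each with $n=d^3$ standard Gaussian points. Let them share a subspace of dimension $sd$, for fixed $0<s<1$, and be otherwise orthogonal.

Every left inverse of $U_k$ is prescribed on the shared part, so $\kappa_k^2\ge(sd+1)/(d+1)$. The matrix $L_k^0$ attains this value. By (4),
$$\delta_c\sim\frac{\sqrt{\pi d/2}}{n}\cdot\frac{\sqrt s}{1-\sqrt s}.$$
Let $\delta=t\delta_c$ with $t>0$ fixed. With probability tending to one, the model discovers the subspaces if $t>1$, and every minimizer links different groups if $t<1$. The successful weights exceed the worst-case bound of Theorem 1 by a factor of order $\sqrt d$.

## 6 Conclusions

The trace norm plus $\ell_1$ model recovers the number, the dimensions and the members of affine subspaces well beyond independence. Under (A1) and (A2), its success is governed by the boundary $\kappa_k=\Gamma_k/(1+\Gamma_k)$. For arbitrary data in general position on independent subspaces, weights below $1/\max_kn_k$ suffice, and this bound is asymptotically optimal. Samples of size linear in the dimension, weights beyond the slow range of $\Gamma_k$, and noisy data are not covered by this analysis.
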